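# Rare forgiveness stabilizes integrated indirect reciprocity against all action rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated reciprocators pass on the help they receive and also reward those with a good image. Sasaki, Uchida, Okada, and Yamamoto showed that a mixture of these players and defectors can be a global attractor. Their result concerns three strategies, requires a benefit-cost ratio above two, and fails when pure upstream reciprocators are admitted. Here, we introduce a public assessment rule that demotes deviating donors and occasionally forgives them. We study an infinite, well-mixed population with images at a stationary state. For error-free play and a forgiveness probability below an explicit bound, we prove that the coexistence attracts every population containing both types, whatever finite set of deterministic or stochastic action rules competes with them. If only a suitable fraction of the help received must be forwarded, this holds for every benefit-cost ratio above one, with a cooperation rate as close to one as desired. The coexistence persists under sufficiently small errors, and its basin covers any given compact set of such populations once the errors are small enough. For a given forwarding fraction, no assessment rule supports more cooperation in an error-free equilibrium of the two types.

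## Introduction

Reciprocity is a classical explanation of costly help (1). Among strangers it must be indirect, and it can run in two directions (2,3). A downstream reciprocator helps those who have a good reputation. An upstream reciprocator helps someone after having been helped by someone else. The upstream form does not discriminate against free riders and is hard to sustain alone (4), yet the two forms are observed together (5).

Sasaki et al. (6) combined them in one strategy. Their integrated reciprocator, Z, helps anyone after receiving help, and otherwise helps only good recipients. They let Z compete with unconditional cooperators, X, and unconditional defectors, Y, in a giving game with benefit $b$ and cost $c$. In their Model II, for $b>2c$ and without errors, all interior orbits converge to a mixture of Y and Z in which Z has frequency

$$z_0=\frac{b-2c}{b-c}.$$

They also pointed out that pure upstream reciprocators can invade this mixture, and suggested looking for an assessment rule that prevents it.

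The closest later work is by Sasaki et al. (7), who extended the model to groups and fixed the images: Z is good, and every other strategy is bad. For $b>2c$, they obtained global stability among X, Y, and Z. With a complexity cost, they also showed that rare conditional mutants are repelled. Sasaki and Uchida (8) added costly punishment under a similar error-free assessment and found bistable dynamics. Dubey and Chakraborty (9) studied separate upstream and downstream types. Pal et al. (10) simulated a broader strategy space that includes direct reciprocity and did not detect the coexistence.

Fixed images make the exclusion of other strategies immediate, because a player who is always bad gains nothing by helping. But a rule with no way back to a good image cannot tolerate mistakes, which would eventually make everyone bad. Once there is a way back, other strategies can earn good images too, and their images depend on the whole population. This feedback is the obstacle to a global result.

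Here, we construct a forgiving assessment rule that uses only observed behavior, and we control the feedback with an explicit Lyapunov function. Without errors, the coexistence is then a global attractor among arbitrary finite sets of action rules. No complexity cost is needed, and one bound on the forgiveness probability serves for all sets. Partial forwarding extends the result from $b>2c$ to all $b>c$. We then treat strategies with memory and small errors, and identify two limits that no assessment rule can overcome.

## Results

**The setup.** The population is infinite and well mixed. In each round, every player is a donor once and a recipient once, with independently drawn partners. Help costs the donor $c$ and gives the recipient $b$, where $b>c>0$. A public observer assigns each player an image, good (G) or bad (B).

When a player receives help, the observer calls on that player to forward it with probability $q\in(0,1]$. A player therefore enters the next round with one of three *statuses*:

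- C: helped, and called on to forward;
- E: helped, but excused;
- D: not helped.

For $q=1$, status E is omitted, and we have the game and strategies of ref. 6.

An *action rule* $S$ specifies the probability $p_S(a,i)\in[0,1]$ that a donor with status $a$ helps a recipient with image $i$. There are 16 deterministic rules for $q=1$ and 64 for $q<1$. They include X and the pure upstream and downstream reciprocators. The defector Y never helps. The integrated reciprocator Z helps if and only if its status is C or the recipient is good (Table 1**a**).

We write $s$ for the frequency of strategy $S$, and $y,z$ for those of Y and Z. As in ref. 6, all players start out good, payoffs are evaluated at a stationary state of the image dynamics, and frequencies follow the replicator dynamics (11). We do not assume that the stationary state is unique (see Materials and Methods).

**Model III: Assessment with rare forgiveness.** The assessment rule has a parameter $\rho\in(0,1]$ and two clauses (Table 1**b**).

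1. A good donor stays good if it takes the action that Z would take, and becomes bad otherwise.
2. A bad donor with status C who helps a good recipient with status D becomes good with probability $\rho$. Every other bad donor stays bad.

The first clause is the conformity test of refs. 7 and 8. The second offers forgiveness to those who pass help on to a good player who has just gone without it.

**Global stability among all action rules.** Choose $q\in(0,1]$ with

$$1-\frac cb<q<\frac{b-c}{c}. \tag{1}$$

Such a choice exists for every $b>c$, and $q=1$ is allowed exactly when $b>2c$. Put

$$z_*=\frac1q-\frac{c}{b-c},\qquad y_*=1-z_*,\qquad v_*=\frac{qb\,z_*^2}{b-c}. \tag{2}$$

Eq. (1) says that $0<z_*<1$. Let P be the population with $y=y_*$ and $z=z_*$. Set $\kappa=\min\{q,1-q\}$ if $q<1$ and $\kappa=1$ if $q=1$, and define

$$\rho_0=\frac{q\,\kappa\,y_*z_*\,c^2}{80\,b^2}. \tag{3}$$

**Theorem 1.** *Consider Model III without errors, with $q$ as in Eq. (1) and $0<\rho\le\rho_0$. For every finite set of action rules containing Y and Z, the point P is asymptotically stable and attracts every orbit with $y(0)>0$ and $z(0)>0$. The cooperation rate at P is $v_*$.*

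This basin is the largest possible, since the replicator dynamics cannot introduce an absent strategy. For $q=1$ we have $z_*=z_0$, so the equilibrium of ref. 6 itself becomes globally stable against all other action rules, including pure upstream reciprocity.

As $q$ decreases to $1-c/b$, both $z_*$ and $v_*$ tend to one. For $b/c=5$, the cooperation rate is about $0.70$ at $q=1$ and $0.94$ at $q=5/6$. For $b/c=3/2$, which is outside the range of refs. 6 and 7, it is about $0.77$ at $q=0.35$.

**Robustness against strategies with memory.** A *finite-memory strategy* may also base its action on its own image and on finitely many internal states, updated from what it has done, seen, and received. It sees only the image of its current recipient. Such a strategy can copy Y or Z exactly, so some mutants are necessarily neutral.

**Theorem 2.** *Consider Model III without errors, with $q$ as in Eq. (1).*

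*(a) If $0<\rho<1/2$, no rare finite-memory mutant earns more than the residents at P. If it earns as much, then in the stationary state its good carriers act exactly as Z and its bad carriers never help. Every action rule other than Y and Z earns strictly less.*

*(b) If $0<\rho\le\rho_0$, then P is Lyapunov stable in every finite set of finite-memory strategies containing Y and Z.*

**Robustness against errors.** Suppose that intended help fails with probability $\epsilon_1$ and that an intended refusal turns into help with probability $\epsilon_2$. The observer judges the realized action, and the resulting image is reversed with probability $\epsilon_3$. These errors are independent. Write $\epsilon=\max_j\epsilon_j$. The errors of ref. 6 are the case $\epsilon_1=\epsilon_2$, $\epsilon_3=0$.

**Theorem 3.** *Consider Model III with $q$ as in Eq. (1), and fix a finite set of action rules containing Y and Z.*

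*(a) Fix $0<\rho<1/2$. For all sufficiently small $\epsilon$, there is an asymptotically stable rest point $\mathrm P_\epsilon$ on edge YZ, within $O(\epsilon)$ of P.*

*(b) Fix $0<\rho\le\rho_0$ and a compact set $K$ of populations with $y,z>0$. For all sufficiently small $\epsilon$, every orbit starting in $K$ converges to $\mathrm P_\epsilon$.*

**Limits for all assessment rules.** The next result shows that the cooperation rate in Theorem 1 is optimal for a mixture of Y and Z. It also shows that $K$ in Theorem 3 cannot be replaced by the whole set $\{y,z>0\}$.

**Proposition 4.** *Take any $q\in(0,1]$, any assessment rule with binary images, and a population of Y and Z with $0<z<1$, with images at a stationary state.*

*(a) Without errors, if Y and Z earn the same payoff and the cooperation rate is positive, then $z\le z_*$ and the cooperation rate is at most $v_*$. For $q=1$, this requires $b>2c$.*

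*(b) If $\epsilon_1=\epsilon_2\in(0,1/2)$, every orbit on edge YZ with $z(0)<cq\epsilon_1/b$ converges to Y.*

Thus, changing the assessment alone cannot lower the threshold $b/c=2$. The forwarding behavior has to change as well.

## Discussion

Theorem 1 supplies the assessment rule called for in ref. 6. Compared with ref. 7, images are earned and can be regained, global convergence holds among all action rules, and the coexistence survives small errors. The guarantee also differs from that for the leading eight (12) and from the exact conditions of Glynatsi et al. (13), which concern a homogeneous population facing rare mutants. In Theorem 1, the other rules may initially make up almost the whole population.

Two features of the rule drive the proof. First, in a stationary state every demotion is balanced by a promotion, and a promotion takes at least $1/\rho$ acts of help on average. For $\rho<1/2$, no strategy can therefore beat the mixture of Y and Z that has the same share of good players. Second, forgiveness requires both a donor who was helped and a good recipient who was not. When either situation becomes rare, deviations in it are seldom seen, but forgiveness slows down too. This keeps the estimates uniform up to the boundary of the state space.

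Several ingredients have precedents. Community enforcement through public labels goes back to Kandori (14). The logarithmic part of our Lyapunov function is the standard one for replicator dynamics (11). The limiting value $q=1-c/b$ is the familiar level of generosity in generous tit-for-tat (15) and generous scoring (16).

The results have limitations. The bound $\rho_0$ is not optimized: it is about $10^{-4}$ for $b/c=5$ and $q=1$, whereas local stability holds for all $0<\rho<1/2$. The error tolerance in Theorem 3 is not explicit and depends on the parameters, the set of rules, and $K$. For strategies with memory, the results are local. Stationarity of images is a modeling assumption, as in ref. 6; we verify that the stationary state is locally attracting only near P. Private assessment, finite populations, and the group interactions of ref. 7 are not covered.

## Materials and Methods

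**Evolutionary dynamics and image dynamics.** Fix the strategy frequencies. Let $\pi_S(i,a)$ be the probability that an $S$-player has image $i$ and status $a$. We track this joint distribution exactly, together with the internal state if $S$ has memory. We do so also for strategies of frequency zero. One round defines a polynomial map $T$ on the profiles $(\pi_S)_S$.

We use the following notation. A symbol without the subscript $S$ denotes the population average.

- $g_S$ is the probability that an $S$-player is good, and $v_S$ is the probability that it helps.
- $r_G$ and $r_B$ are the probabilities that a good and a bad recipient are helped, and $\Gamma=r_G-r_B$.
- $n=\pi(G,D)$ is the frequency of good players with status D.

The payoffs and the replicator dynamics are

$$P_S=b(r_B+g_S\Gamma)-cv_S,\qquad \dot s=s(P_S-\bar P),\qquad \bar P=\sum_S sP_S. \tag{4}$$

We call a fixed point of $T$ *admissible* if $g_Z\ge1/2$. The following lemma shows that these include every stationary state that can be reached from the all-good start.

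**Lemma 1.** *Fix $\rho,\zeta>0$. There is $\lambda>0$ such that the following holds whenever $y,z\ge\zeta$ and $\epsilon\le\lambda/4$. An admissible state exists. Moreover, $1-g_Z\le2\epsilon/\lambda$ in every admissible state, and in every round after an all-good start.*

*Proof.* Put $\lambda_1=q^2\zeta^2/8$ and $\lambda=\rho\lambda_1\zeta^2/16$. Since Z always intends to help good recipients and Y never intends to help, every round has

$$r_G\ge\zeta/2,\qquad r_G,\,r_B\le1-\zeta/2.$$

Let $\Sigma$ be the compact convex set of profiles satisfying

$$g_Z\ge\tfrac12,\quad \pi_Z(G,D)\ge\tfrac\zeta4,\quad \pi_Z(G,C)+\pi_Z(B,C)\ge\tfrac{q\zeta}4,\quad \pi_Z(B,C)\ge\lambda_1(1-g_Z).$$

Given a player's current image, its next status is independent of its next image. Hence, after at least one round, the second inequality follows from the first. The third follows from $g_Z\ge1/2$ in the preceding round. The third also gives $r_B\ge q\zeta^2/8$, and so implies the fourth in the next round. It follows that admissible states lie in $\Sigma$. A good Z-player is demoted with probability at most $2\epsilon$, so an all-good start is in $\Sigma$ after two rounds, with $1-g_Z\le4\epsilon$.

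In $\Sigma$ we have $n\ge\zeta^2/4$. The fraction of Z-players promoted in a round is at least $\rho n\pi_Z(B,C)/4\ge\lambda(1-g_Z)$. The next value $g_Z'$ therefore satisfies

$$1-g_Z'\le(1-\lambda)(1-g_Z)+2\epsilon\le\tfrac12.$$

Thus $T(\Sigma)\subset\Sigma$, and Brouwer's theorem gives a fixed point. The same recursion gives both bounds on $1-g_Z$. ∎

An *orbit* is an absolutely continuous curve whose velocity, at almost every time, is given by Eq. (4) for some admissible state, or is a convex combination of such velocities. Where Lemma 1 applies, this velocity correspondence is bounded and has a closed graph and nonempty convex values, so orbits exist (17). Our bounds on time derivatives hold for every admissible state, and bounds that depend only on the frequencies pass to convex combinations.

Until the proof of Theorem 3, we assume that there are no errors, that $y,z>0$, and that the state is admissible. Lemma 1 gives $g_Z=1$. Also $g_Y=0$, since Y is demoted on meeting a good recipient and is never promoted. Hence

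$$z\le g\le1-y,\qquad z\le r_G\le1-y,\qquad qz^2\le r_B\le1-y. \tag{5}$$

In particular, donors of either image encounter every combination of own status and recipient's image with positive probability.

**Balance of demotion and forgiveness.** Let $\alpha_S$ be the probability that an $S$-player is bad and would help a good recipient. Let $\beta_S$ be the probability that it is bad and would help a bad recipient. The probability that it is bad and helps is then

$$h_S=g\alpha_S+(1-g)\beta_S\le v_S.$$

Let $\xi_S\le\alpha_S$ be the probability that it is bad, has status C, and would help a good recipient. Finally, let $\omega_S(i)$ be the probability that it is good and would depart from Z's action toward a recipient with image $i$.

In a stationary state, the fraction $f_S$ of $S$-players demoted per round equals the fraction promoted. Since $n\le g$,

$$f_S=g\,\omega_S(G)+(1-g)\,\omega_S(B)=\rho n\xi_S\le\rho g\alpha_S\le\rho h_S. \tag{6}$$

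Among the good $S$-players, mass $g_S-f_S$ was good in the preceding round and mass $f_S$ was bad. Therefore

$$\begin{aligned}
\pi_S(G,C)&=q\,(g_Sr_G-f_S\Gamma),\\
\pi_S(G,E)&=(1-q)(g_Sr_G-f_S\Gamma),\\
\pi_S(G,D)&=g_S(1-r_G)+f_S\Gamma.
\end{aligned} \tag{7}$$

Write $\Phi=P_Z-P_Y$. Then $\Phi=b\Gamma-cv_Z$, with $v_Z=g+(1-g)qr_G$.

**Lemma 2.** *Every finite-memory strategy $S$ satisfies*

$$P_S-P_Y\le g_S\Phi-ch_S+2cf_S. \tag{8}$$

*Every action rule other than Y and Z has $g_S<1$ and $h_S>0$.*

*Proof.* By Eq. (7), the probability that an $S$-player is good and is required to help is

$$g\,g_S+(1-g)\pi_S(G,C)=g_Sv_Z-(1-g)qf_S\Gamma\ge g_Sv_Z-f_S.$$

Each omission of such help causes a demotion, so omissions have probability at most $f_S$. Hence $v_S\ge h_S+g_Sv_Z-2f_S$. Substituting into $P_S-P_Y=bg_S\Gamma-cv_S$ gives Eq. (8).

If an action rule $S\ne Z$ had $g_S=1$, then Eq. (5) would give $f_S>0$, while Eq. (6) would give $f_S=0$. So $g_S<1$. If also $S\ne Y$, its bad carriers help with positive probability, again by Eq. (5). ∎

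**The logarithmic part of the Lyapunov function.** Define

$$L=z_*\ln z+y_*\ln y,\qquad \sigma=q(b-c),\qquad d=\frac{c\,y_*z_*}{8b}.$$

Then $\rho_0=q\kappa cd/(10b)$. Since $\kappa\le q$ and $qc<b-c$, every $\rho\le\rho_0$ satisfies

$$\rho\le d\le\tfrac12,\qquad 2b\rho\le\sigma y_*z_*,\qquad \frac{5b\rho}{d\kappa}\le\frac c2. \tag{9}$$

**Lemma 3.** *Let $\rho\le\rho_0$. In any finite set of finite-memory strategies containing Y and Z,*

$$\dot L\ge\begin{cases}4bd\,\alpha,& \text{if } g\ge z_*-cy_*/b,\\[2pt] 4bd\,\alpha-b\max\{\beta-\alpha,0\},&\text{otherwise.}\end{cases}$$

*Proof.* Put $\tau=z_*-g$ and

$$A=b-qc-\sigma g=c+\sigma\tau,$$

so that $0\le A\le b$. Splitting donors by image and using Eq. (7), we have

$$r_G=g-\omega(G)+\alpha,\qquad r_B=q(gr_G-f\Gamma)+e+\beta,\qquad |e|\le\omega(B).$$

Substitution into $\Phi$ gives

$$\Phi=\sigma g\tau+A\alpha-b\beta+R,\qquad R=-A\omega(G)-be+bqf\Gamma. \tag{10}$$

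Eq. (6) yields $\omega(G)\le\rho\alpha$, $\omega(B)\le\rho g\alpha/(1-g)$, and $f\le\rho g\alpha$. Thus

$$|R|\le\frac{2b\rho\alpha}{1-g}. \tag{11}$$

Now $\dot L=z_*\Phi-(\bar P-P_Y)$. Averaging Eq. (8) and using $f\le\rho\alpha$, we obtain

$$\dot L\ge\tau\Phi+ch-2c\rho\alpha\ge Q-|\tau R|-2c\rho\alpha, \tag{12}$$

where

$$Q=\sigma g\tau^2+(cz_*+\sigma\tau^2)\,\alpha+\bigl(c(1-g)-b\tau\bigr)\beta.$$

Note that $\alpha,\beta\le1-g=y_*+\tau$.

*Case $\tau<0$.* Here $Q\ge\sigma z_*\tau^2+cz_*\alpha$. Since $y_*=|\tau|+(1-g)$,

$$\frac{|\tau|\alpha}{1-g}=\frac{|\tau|\alpha}{y_*}+\frac{\tau^2\alpha}{y_*(1-g)}\le\alpha+\frac{\tau^2}{y_*}.$$

Eqs. (9), (11), and (12), together with $cz_*\ge8bd$, give

$$\dot L\ge\Bigl(\sigma z_*-\frac{2b\rho}{y_*}\Bigr)\tau^2+(cz_*-4b\rho)\alpha\ge4bd\,\alpha.$$

*Case $\tau\ge0$.* Here $\tau\le1-g$, so $|\tau R|\le2b\rho\alpha$. The value of $Q$ at $\alpha=\beta=\mu$ is

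$$Q_0(\mu)=\sigma g\tau^2+\mu\bigl(c-(b-c)\tau+\sigma\tau^2\bigr).$$

This is affine in $\mu$, and $Q_0(0)\ge0$. Using $c-(b-c)y_*=(b-c)(1-q)/q$, we find

$$Q_0(1-g)=cy_*+(b-c)(1-q)\,\tau\Bigl(\frac1q-\tau\Bigr)\ge cy_*.$$

Hence $Q_0(\mu)\ge cy_*\mu$ for $0\le\mu\le1-g$. Taking $\mu=\min\{\alpha,\beta\}$, we get

$$Q\ge cy_*\mu+cz_*(\alpha-\mu)+\bigl(c(1-g)-b\tau\bigr)(\beta-\mu).$$

The first two terms sum to at least $cy_*z_*\alpha=8bd\,\alpha$. The coefficient of $\beta-\mu$ is at least $-b$, and is nonnegative if $\tau\le cy_*/b$. The terms subtracted in Eq. (12) total at most $4b\rho\alpha\le4bd\,\alpha$. This proves the lemma. ∎

**Rules that refuse good recipients.** The negative term in Lemma 3 comes from bad donors who favor bad recipients. To control it, we show that defectors outperform every rule that refuses good recipients appreciably often, in every population.

**Lemma 4.** *Let $\rho\le\rho_0$. If an action rule $S$ has $p_S(a,G)\le1-d$ for some status $a$, then $P_S-P_Y\le-cv_S/2$.*

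*Proof.* Recall that $P_S-P_Y=bg_S\Gamma-cv_S$ and $h_S\le v_S$. By Eq. (9), it suffices to prove

$$g_S\Gamma\le\frac{5\rho h_S}{d\kappa}. \tag{13}$$

We may assume $\Gamma>0$. We first show that

$$g_S\Gamma\le\frac{2\rho\xi_S}{d\kappa}. \tag{14}$$

The hypothesis and Eq. (6) give

$$g\,d\,\pi_S(G,a)\le f_S=\rho n\xi_S. \tag{15}$$

Suppose that $a$ is C or E. Eqs. (7) and (15), with $n\le g$, give $g_Sr_G-f_S\Gamma\le\rho\xi_S/(d\kappa)$. Eq. (14) follows, because $\Gamma\le r_G$ and $f_S\Gamma\le\rho\xi_S$.

Suppose that $a$ is D. Eq. (7) gives $\pi_S(G,D)\ge g_S(1-r_G)$. It also gives

$$n=g(1-r_G)+f\Gamma\le g(1-r_G)+\rho n,$$

so $n\le2g(1-r_G)$. Insert both bounds into Eq. (15) and cancel $g(1-r_G)$, which is positive by Eq. (5). We get $g_S\le2\rho\xi_S/d$, which implies Eq. (14).

It remains to pass from $\xi_S=\pi_S(B,C)p_S(C,G)$ to $h_S$. If $p_S(C,B)\ge1/2$, then

$$h_S\ge\pi_S(B,C)\Bigl(g\,p_S(C,G)+\frac{1-g}2\Bigr)\ge\frac{\xi_S}2,$$

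and Eq. (14) implies Eq. (13).

If $p_S(C,B)<1/2$, then $f_S\ge(1-g)\pi_S(G,C)/2$. By Eqs. (7) and (6),

$$(1-g)\,g_S\Gamma\le(1-g)\,g_Sr_G\le\frac{2f_S}q+f_S\le\frac{3\rho h_S}{d\kappa}.$$

Since $g\xi_S\le h_S$, Eq. (14) also gives $g\,g_S\Gamma\le2\rho h_S/(d\kappa)$. Adding the two bounds proves Eq. (13). ∎

**Proof of Theorem 1.** Let $\mathcal A$ be the set of rules other than Y that satisfy the hypothesis of Lemma 4. On $\{y,z>0\}$, define

$$\Lambda=z_*\ln z+y_*\ln y-\frac{4b}{cy_*}\sum_{S\in\mathcal A}\frac sy. \tag{16}$$

For $S\notin\mathcal A\cup\{Y\}$, we have

$$\alpha_S\ge(1-d)(1-g_S),\qquad \beta_S\le1-g_S, \tag{17}$$

so $\beta_S-\alpha_S\le2d\alpha_S$. Since $\alpha_Y=\beta_Y=0$,

$$\max\{\beta-\alpha,0\}\le2d\alpha+\sum_{S\in\mathcal A}s\beta_S.$$

In the second alternative of Lemma 3, $1-g\ge y_*$, and hence $\beta_S\le v_S/y_*$. In both alternatives, therefore,

$$\dot L\ge2bd\,\alpha-\frac b{y_*}\sum_{S\in\mathcal A}sv_S.$$

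For $S\in\mathcal A$, the time derivative of $s/y$ is $(s/y)(P_S-P_Y)$, which is at most $-csv_S/2$ by Lemma 4. Thus

$$\dot\Lambda\ge2bd\,\alpha+\frac b{y_*}\sum_{S\in\mathcal A}sv_S. \tag{18}$$

By Lemma 2 and Eq. (17), the right side is positive whenever a rule other than Y and Z is present. On edge YZ, we have $g=z$, and Eq. (10) reduces to

$$\Phi=\sigma z(z_*-z). \tag{19}$$

There $\dot\Lambda=\sigma z(z_*-z)^2$. So P is a rest point, and $\dot\Lambda>0$ at every other population, for every admissible state.

The function $\Lambda$ has its unique maximum at P, and its superlevel sets are compact subsets of $\{y,z>0\}$. These sets are forward invariant and shrink to P, which proves Lyapunov stability.

For $\ell\le\ell'<\Lambda(\mathrm P)$, consider the pairs consisting of a population with $\ell\le\Lambda\le\ell'$ and an admissible state. They form a compact set on which $\dot\Lambda$ is continuous and positive, and hence bounded away from zero. No orbit can remain in such a band. Thus $\Lambda\to\Lambda(\mathrm P)$, and every orbit converges to P.

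At P we have $\bar P=P_Y=br_B=bqz_*^2$. Since $\bar P=(b-c)v$, the cooperation rate is $v_*$. ∎

**Proof of Theorem 2.** At P we have $\Phi=0$, so Eqs. (6) and (8) give

$$P_S-P_Y\le-c(1-2\rho)h_S. \tag{20}$$

For $\rho<1/2$, a tie requires $h_S=0$, and then $f_S=0$ by Eq. (6). That is, bad carriers never help and good carriers never depart from Z. By Lemma 2, $h_S>0$ for every action rule other than Y and Z. This proves (a).

For (b), recall that $g\ge z$. Lemma 3 therefore gives $\dot L\ge0$ on the neighborhood of P where $z>z_*-cy_*/b$. Since $L$ has a strict maximum at P, this point is Lyapunov stable. ∎

**Proof of Theorem 3.** We first show that the payoffs are smooth near P.

At P, without errors, the admissible state is unique. All Z-players are good, all Y-players are bad, $r_G=z_*$, and $r_B=qz_*^2$. The image and status of any other action rule form a Markov chain in which $(B,D)$ can be reached from every state and has a self-loop. This chain has a single recurrent class, which is aperiodic.

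At this state, the derivative of $T$ with respect to the profile is block triangular in the following coordinates.

1. *The masses $\pi_Y(G,\cdot)$.* They vanish and have no inflow. Their block is nonnegative, with row sums at most $1-z_*$.
2. *The masses $\pi_Z(B,\cdot)$.* They also vanish and have no inflow. Their block is substochastic, and forgiveness removes mass from every starting state within two rounds.
3. *The status distribution of Z.* Since $r_G$ is identically $z_*$ and $1-g_Z=0$, its first-order change depends only on the second group. Its diagonal block is zero.
4. *The status distribution of Y.* Its first-order change depends only on the first and third groups. Its diagonal block is zero.
5. *The distributions of the other rules.* These rules have frequency zero and affect no one. Their blocks are the Markov matrices above, restricted to vectors with sum zero.

Each diagonal block has spectral radius below one. By the implicit function theorem, the fixed point continues to a locally unique, attracting fixed point that is smooth in the frequencies and error rates. Admissible states exist nearby by Lemma 1. By compactness and the uniqueness at P, they all lie on this branch when the population is near P and $\epsilon$ is small. Hence the replicator field is single-valued and smooth there.

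Without errors, its Jacobian at P is triangular. By Eq. (19), the eigenvalue along edge YZ is $-\sigma y_*z_*^2<0$. The other eigenvalues are the differences $P_S-P_Y$, which are negative by Theorem 2(a). So P is a hyperbolic sink.

Under a small smooth perturbation, such a sink continues to a sink $\mathrm P_\epsilon$ at distance $O(\epsilon)$, whose basin contains a neighborhood $U$ of P that is independent of $\epsilon$. Edge YZ is invariant and the zero $z_*$ in Eq. (19) is simple, so $\mathrm P_\epsilon$ lies on that edge. This proves (a).

For (b), choose $\ell<\ell'<\Lambda(\mathrm P)$ such that $K\subset\{\Lambda>\ell\}$ and $\{\Lambda\ge\ell'\}\subset U$. For small $\epsilon$, Lemma 1 applies throughout $\{\Lambda\ge\ell\}$. On the band $\ell\le\Lambda\le\ell'$, the proof of Theorem 1 gives $\dot\Lambda\ge\delta$ for some $\delta>0$ when there are no errors.

We claim that $\dot\Lambda\ge\delta/2$ on this band for all small $\epsilon$ and all admissible states. Otherwise, there would be a sequence of counterexamples with $\epsilon\to0$. A subsequence would converge to a population in the band and an error-free admissible state with $\dot\Lambda\le\delta/2$, a contradiction. Every orbit from $K$ therefore stays in $\{\Lambda>\ell\}$, enters $U$, and converges to $\mathrm P_\epsilon$. ∎

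**Proof of Proposition 4.** (a) The values $g_Y$ and $g_Z$ are now arbitrary. Let $u\le z$ be the probability that a Z-player is helped. Then

$$r_G=z,\qquad r_B=qzu,\qquad u=r_B+g_Z\Gamma,$$

so $u(1-qz)=z(1-qu)g_Z$. Also $v_Z=qu+(1-qu)g$, with $g=zg_Z+(1-z)g_Y$. Substituting into Eq. (4) gives

$$\frac{P_Z-P_Y}{1-qu}=\frac{\sigma z\,g_Z\,(z_*-z)}{1-qz}-g_Y\bigl(bz+c(1-z)\bigr).$$

If $z>z_*$, equal payoffs force $g_Y=g_Z=0$. Then $u=0$ and no one helps. A positive cooperation rate thus requires $z\le z_*$, and in that case

$$(b-c)v=\bar P=P_Y=bqzu\le bqz_*^2.$$

For $q=1$, the inequality $z_*>0$ means $b>2c$.

(b) Only Z-players respond to images, so $|\Gamma|\le(1-2\epsilon_1)z$. Every player is helped with probability at least $\epsilon_1$. A Z-player therefore has status C with probability at least $q\epsilon_1$, and $v_Z-v_Y\ge(1-2\epsilon_1)q\epsilon_1$. Hence

$$P_Z-P_Y\le(1-2\epsilon_1)(bz-cq\epsilon_1).$$

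If $z(0)<cq\epsilon_1/b$, then $z$ decreases to zero. ∎

## Tables

**a.** Action rule of the integrated reciprocator Z

| Donor's status | Good recipient | Bad recipient |
|---|---|---|
| C (helped and called on) | help | help |
| E (helped but excused) | help | refuse |
| D (not helped) | help | refuse |

**b.** Assessment rule of Model III

| Donor's image | Observed event | New image |
|---|---|---|
| G | acts as in **a** | G |
| G | acts otherwise | B |
| B | has status C and helps a good recipient with status D | G with probability $\rho$, otherwise B |
| B | any other event | B |

**Table 1. The rules of Model III.** For $q=1$, row E is absent and panel **a** is the action rule of ref. 6.
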